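\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Ridge}{\operatorname{Ridge}}

\title{A short proof of the convergence guarantees\\ for two ridge estimation algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Qiao and Polonik introduced two algorithms that ascend a ridgeness function, and proved that they asymptotically recover the whole ridge of a density. We give a short proof of their convergence theorems. It rests on two matrix inequalities and a minimum principle for open maps. The discrete algorithms are never compared with their continuous versions, and so the step size drops out of the error bounds. In particular, the Euler scheme recovers the ridge exactly in every dimension, as Qiao and Polonik conjectured.
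\end{abstract}

\section{Introduction}

Point clouds often concentrate near curves or surfaces. A density ridge models such a structure as the set of points at which the density is locally maximal in the directions of its strongest concavity. The notion comes from image analysis \citep{E}, and its estimation by kernel methods is studied in \citet{GPVW}.

An algorithm for extracting a ridge has two tasks. Its iterates should converge to ridge points, and every ridge point should occur as a limit. \citet{QP} showed that the subspace constrained mean shift (SCMS) algorithm of \citet{OE} can fail at the second task, and they proposed two alternatives with guarantees for both. Their proof first studies tubes around the ridge manifold. It then treats the continuous flow by LaSalle's principle and a change of time, and passes to the Euler scheme through six auxiliary facts, including a Gronwall comparison with the flow. This comparison leaves an error that is a power of the step size. They remove the error for one-dimensional ridges by a separate argument, and conjecture that it is always absent.

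Two later papers are close to ours. \citet{Q} identifies the target of SCMS as a different set, the stable ridge. Assuming that the Jacobian of the SCMS field is negative definite on the trailing eigenspace, that paper obtains exponential decay of the field, bounds on path lengths and Hausdorff distances, and exact recovery of the stable ridge by the discrete scheme in every dimension (its Theorem~3). The field there is twice differentiable, whereas one of the fields below is merely continuous. \citet{JO} show that gradient descent on a definable function can reach any critical point that is not a local maximum. They run the flow backwards, and in discrete time they pull a curve back through inverse steps and apply the intermediate value theorem.

Here we derive all three convergence theorems of \citet[Section~3.2]{QP} from one lemma on vector fields. Its discrete part is as follows. The update map $T$ is open and maps a compact neighborhood $S$ of the ridge into itself. Hence a point of $T^\ell(S)$ nearest to a given outside point must come from $\partial S$. As $\ell\to\infty$, the sets $T^\ell(S)$ shrink to the ridge, which has no interior, so every ridge point is a limit from $\partial S$. The same lemma bounds the lengths of paths, and this gives all the Hausdorff bounds. We need neither the manifold structure of the ridge, nor derivatives of the limit map, nor any estimate of discretization error.

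Several ingredients are borrowed. The formula for the Hessian of the ridgeness function and the contraction of successive Euler steps are in \citet{QP}; we use the contraction in the form of \citet[Lemmas~2 and~4]{Q}. Exponential decay from a gradient inequality goes back to \citet{P}, and ridges are compared by following paths in \citet{GPVW}. The continuous half of our lemma is the reversal argument of \citet[Proposition~1]{JO}. Its discrete half is a forward counterpart of their Theorem~1, modeled on the minimum modulus principle of complex analysis. We have not compared it with the proof of Theorem~3 of \citet{Q}, and claim no priority for the mechanism. Our contribution is the short and complete route to the theorems of Qiao and Polonik. No result from these papers is assumed.

Section~\ref{sec:def} recalls the algorithms, and Section~\ref{sec:main} states the convergence results. Their deterministic core is in Section~\ref{sec:frame}, followed by a brief discussion in Section~\ref{sec:disc}. The proofs are collected in Appendix~\ref{sec:proofs}.

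\section{Extraction of ridges}\label{sec:def}

\subsection{Definition and notation}

Fix $1\le k\le d-1$ and let $Q=[0,1]^d$. For a $C^2$ function $g$, let $\lambda_1^g(x)\ge\dots\ge\lambda_d^g(x)$ be the eigenvalues of $\nabla^2g(x)$. Where $\lambda_k^g(x)>\lambda_{k+1}^g(x)$, let $E^g(x)$ be the span of the eigenvectors of the last $d-k$ eigenvalues, and let $\Pi^g(x)$ be the orthogonal projection onto it. Put
\[
\xi^g=\Pi^g\nabla g,\qquad
\Ridge(g)=\{x\in Q:\ \xi^g(x)=0,\ \lambda_{k+1}^g(x)<0\}.
\]
These objects will only be used where the eigenvalue gap is positive. For a vector field $v$, $\nabla v$ is the Jacobian matrix $(\partial_jv_i)$. For $A\subset\R^d$, we write $d(x,A)$ for the distance from $x$ to $A$, $A^r=\{x:d(x,A)<r\}$, and $\partial A$ for the boundary of $A$ in $\R^d$. The Hausdorff distance is $d_H$.

\subsection{Ridgeness functions}

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\wh f(x)=(nh^d)^{-1}\sum_iK((X_i-x)/h)$. The ridgeness function, its estimate, and the smoothed estimate are
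\begin{equation}\label{eq:eta}
\eta=-\tfrac12\|\xi^f\|^2,\qquad
\wh\eta=-\tfrac12\|\xi^{\wh f}\|^2,\qquad
\wh\eta_\tau(x)=\int L(y)\,\wh\eta(x-\tau y)\,dy,
\end{equation}
where $L$ is a second kernel. We allow $\tau=0$, so that $\wh\eta_0=\wh\eta$. For $\epsilon\ge0$ let
\[
\wh S_{\epsilon,\tau}=\{x\in Q:\ \wh\eta_\tau(x)\ge-\epsilon,\ \lambda^{\wh f}_{k+1}(x)<0\},\qquad
\wh R_{\epsilon,\tau}=\Ridge(\wh\eta_\tau)\cap\wh S_{\epsilon,\tau}.
\]

\subsection{Algorithms}

Let $v$ be a continuous vector field. For $a>0$, an \emph{$a$-path} of $v$ is a sequence $\gamma(t)$, $t=0,a,2a,\dots$, with
\[
\gamma(t+a)=\gamma(t)+a\,v(\gamma(t)).
\]
A \emph{$0$-path} is a solution of $\gamma'=v(\gamma)$, continued forward from time $0$ as far as possible. Such solutions exist by Peano's theorem, and we do not require them to be unique.

With step size $a>0$, Algorithm~1 of \citet{QP} follows the $a$-paths of $\xi^{\wh\eta}$, and Algorithm~2 follows those of $\xi^{\wh\eta_\tau}$ with $\tau>0$. Their continuous versions have $a=0$. In all four cases the set to be studied is
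\[
\wh\Lambda_{\epsilon,\tau,a}=\Big\{\lim_{t\to\infty}\gamma(t):\ \gamma\text{ is an $a$-path of }\xi^{\wh\eta_\tau},\ \gamma(0)\in\partial\wh S_{\epsilon,\tau}\Big\}.
\]

\section{Main results}\label{sec:main}

\subsection{Assumptions and a first implication}

Let $m\in\{4,6\}$. Write $M=\Ridge(f)$, which is taken to be nonempty so that the Hausdorff distances are defined.

\begin{description}
\item[(A1)$_{f,m}$] The density $f$ is positive on a neighborhood of $Q$. Its partial derivatives of orders $0,\dots,m$ are bounded and continuous on $\R^d$.
\item[(A2)$_f$] For some $\beta,\delta>0$, we have $\lambda_k^f-\lambda_{k+1}^f>\beta$ on $Q$, $|\lambda_{k+1}^f|>\beta$ on $\{x\in Q:\eta(x)=0\}^\delta$, and $\Ridge(f)^\delta\subset Q$.
\item[(A3)$_f$] The rank of $\nabla\xi^f$ is $d-k$ on $\Ridge(f)$.
\item[(K)$_m$] $K$ is a spherically symmetric probability density with finite second moment. For $|\alpha|\le m$, the derivative $\partial^\alpha K$ is bounded, continuous and square integrable, and the functions $\partial^\alpha K((\cdot-y)/h)$, $y\in\R^d$, $h>0$, form a VC class.
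\item[(L)] $L$ is a spherically symmetric $C^4$ probability density with bounded support.
\end{description}
We say that \textbf{(C)$_m$} holds if (A1)$_{f,m}$, (A2)$_f$, (A3)$_f$ and (K)$_m$ hold, together with (L) when $m=6$, and if $h\to0$ and $\log n/(nh^{d+2m})\to0$.

\medskip
\noindent\emph{Discussion of the assumptions.} These are the assumptions of \citet{QP}, with three clarifications. (i) The gap in (A2) is bounded from below. This is how their proofs use it, although the inequality is misprinted in the arXiv text. (ii) Positivity in (A1) is required only near $Q$, which is the sense in which $\wh f$ inherits it when $K$ has compact support. (iii) Square integrability of $\partial^\alpha K$ is not listed in their assumption (K), but the variance bound behind the concentration inequality they invoke requires it. We use it at that same step and nowhere else. It is automatic for Gaussian and compactly supported kernels.

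\medskip
The rank condition enters only through the following lemma.

\begin{lemma}\label{lem:ridge}
Assume {\rm(A1)$_{f,m}$, (A2)$_f$} and {\rm(A3)$_f$}. Then $M$ is compact, and at each point of $M$:
\begin{enumerate}[(a)]
\item $\lambda_k^\eta=0>\lambda_{k+1}^\eta$;
\item $\Pi^\eta(\nabla\xi^f)^\top y\ne0$ for all nonzero $y\in E^f$;
\item if $m=6$, then $y^\top(\nabla\xi^\eta)y<0$ for all nonzero $y\in E^\eta$.
\end{enumerate}
\end{lemma}

\subsection{Convergence results}

Let $r_n=(\log n/(nh^{d+4}))^{1/2}+h^2$. Below, \emph{with high probability} has the following meaning. For every $B>0$ there are nonrandom constants $\kappa,C>0$ such that, for all large $n$, the assertion holds with probability at least $1-n^{-B}$, simultaneously for all $\epsilon,\tau,a\in[0,\kappa]$.

\begin{theorem}\label{thm:rate}
Under {\rm(C)$_4$}, with high probability, $d_H(\Ridge(\wh f),\Ridge(f))\le Cr_n$.
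\end{theorem}

\subsubsection{The continuous algorithms}

\begin{theorem}\label{thm:cont}
Under {\rm(C)$_4$}, with high probability:
\begin{enumerate}[(i)]
\item $\wh f$ satisfies {\rm(A1)$_{\wh f,4}$, (A2)$_{\wh f}$} and {\rm(A3)$_{\wh f}$}.
\item Algorithm 1: every $0$-path of $\xi^{\wh\eta}$ from $\wh S_{\epsilon,0}$ converges, and $\wh\Lambda_{\epsilon,0,0}=\wh R_{\epsilon,0}=\Ridge(\wh f)$.
\item Algorithm 2: if {\rm(C)$_6$} holds, every $0$-path of $\xi^{\wh\eta_\tau}$ from $\wh S_{\epsilon,\tau}$ converges, and $\wh\Lambda_{\epsilon,\tau,0}=\wh R_{\epsilon,\tau}$. If also $C\tau^2\le\epsilon$, then
\begin{equation}\label{eq:alg2}
d_H(\wh R_{\epsilon,\tau},\Ridge(\wh f))\le C\tau^2,\qquad
d_H(\wh R_{\epsilon,\tau},\Ridge(f))\le C(r_n+\tau^2).
\end{equation}
\end{enumerate}
\end{theorem}

\subsubsection{The discrete algorithms}

\begin{theorem}\label{thm:disc}
Under {\rm(C)$_6$}, with high probability, every $a$-path of $\xi^{\wh\eta_\tau}$ from $\wh S_{\epsilon,\tau}$ converges, and:
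\begin{enumerate}[(i)]
\item Algorithm 1: $\wh\Lambda_{\epsilon,0,a}=\Ridge(\wh f)$.
\item Algorithm 2: $\wh\Lambda_{\epsilon,\tau,a}=\wh R_{\epsilon,\tau}$. If $C\tau^2\le\epsilon$, then $d_H(\wh\Lambda_{\epsilon,\tau,a},\Ridge(\wh f))\le C\tau^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{QP} bound the distances to $\Ridge(\wh f)$ in Theorem~\ref{thm:disc} by $Ca^{1-\sigma_0-\mu}$ and $C(a^{1-\sigma_0-\mu}+\tau^2)$, where $0<\sigma_0<1$ and $\mu>0$ is small. Both bounds follow from ours. The condition $C\tau^2\le\epsilon$ quantifies their requirement that $\tau$ be small once $\epsilon>0$ is chosen. Some such condition is necessary, because $\wh S_{0,\tau}$ is empty for small $\tau>0$: near $M$, the function $\wh\eta\le0$ does not vanish identically on any ball, so $\wh\eta_\tau<0$ there.
\end{remark}

\section{The mathematical framework}\label{sec:frame}

\subsection{Reaching every equilibrium from the boundary}

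\begin{lemma}\label{lem:paths}
Let $v$ be a continuous vector field on an open set $U\subset\R^d$, let $S\subset U$ be compact, and let $a\ge0$. Suppose that:
\begin{enumerate}
\item[\rm(H1)] for some $A,c>0$, every $a$-path from $S$ stays in $S$ and satisfies $\|v(\gamma(t))\|\le Ae^{-ct}\|v(\gamma(0))\|$;
\item[\rm(H2)] $Z=\{x\in S:v(x)=0\}$ has empty interior;
\item[\rm(H3)] if $a>0$, the map $T(x)=x+av(x)$ sends open subsets of $U$ to open sets.
\end{enumerate}
Then every $a$-path from $S$ has a limit $\gamma(\infty)\in Z$, with
\begin{equation}\label{eq:tail}
\|\gamma(t)-\gamma(\infty)\|\le A(a+c^{-1})\,e^{-ct}\,\|v(\gamma(0))\|,
\end{equation}
and every point of $Z$ is the limit of an $a$-path from $\partial S$.
\end{lemma}

\subsection{Stability and recovery of the ridge}

In this subsection assume (A1)$_{f,m}$, (A2)$_f$, (A3)$_f$, and also (L) if $m=6$. Fix a closed cube $Q'$ containing $Q$ in its interior, on which $f>0$ and $\lambda_k^f-\lambda_{k+1}^f>\beta$. Let $\wt f\in C^m(\R^d)$ be a perturbation of $f$, define $\wt\eta$ and $\wt\eta_\tau$ from it as in \eqref{eq:eta}, and put
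\begin{gather*}
\Delta_j=\max_{|\alpha|\le j}\,\sup_{Q'}|\partial^\alpha(\wt f-f)|,\qquad
g=\wt\eta_\tau,\qquad u=\xi^{\wt f},\qquad v=\xi^g,\\
S=\{x\in Q:\ g(x)\ge-\epsilon,\ \lambda_{k+1}^{\wt f}(x)<0\},\qquad R=\Ridge(g)\cap S.
\end{gather*}
\emph{When $m=4$ we consider only $\tau=a=0$.} All constants and smallness thresholds depend only on $f$, $L$, $k$, $m$ and $Q'$.

\begin{lemma}\label{lem:stable}
There are $r\in(0,\delta)$ and $c_0>0$ such that, for all sufficiently small $\Delta_m$ and $\tau$, the following hold at each point of $U=M^r$:
\begin{enumerate}[(a)]
\item $\lambda_{k+1}^{\wt f}<0$, $\lambda_{k+1}^g<0$ and $\lambda_k^g-\lambda_{k+1}^g\ge c_0$;
\item $\|\Pi^{\wt\eta}(\nabla u)^\top y\|\ge c_0\|y\|$ for all $y\in E^{\wt f}$;
\item if $m=6$, then $y^\top(\nabla v)y\le-c_0\|y\|^2$ for all $y\in E^g$.
\end{enumerate}
Moreover, $u$ and $g$ are uniformly bounded in $C^{m-2}(U)$, and $v$ is uniformly bounded in $C^{m-4}(U)$.
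\end{lemma}

\begin{theorem}\label{thm:det}
There are $\kappa,c,C>0$ such that, whenever $\Delta_m,\epsilon,\tau,a\in[0,\kappa]$:
\begin{enumerate}[(i)]
\item $\wt f$ satisfies {\rm(A2)$_{\wt f}$} and {\rm(A3)$_{\wt f}$}. If $\tau=0$, then $R=\Ridge(\wt f)$.
\item Every $a$-path of $v$ from $S$ stays in $S$ and converges to a point of $R$, with
\[
\|\gamma(t)-\gamma(\infty)\|\le Ce^{-ct}\|v(\gamma(0))\|.
\]
Every point of $R$ is the limit of an $a$-path from $\partial S$.
\item $d_H(\Ridge(\wt f),M)\le C\Delta_2$.
\item If $C\tau^2\le\epsilon$, then $d_H(R,\Ridge(\wt f))\le C\tau^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $m=6$, $\wt f=f$ and $\tau=0$. Then the limits of the Euler scheme started on $\partial S$ form exactly the set $\Ridge(f)$. \citet[Section~4.4]{QP} prove this for $k=1$ and conjecture it for $k>1$.
\end{remark}

\section{Discussion}\label{sec:disc}

The step size affects which ridge point a given path reaches, but it does not affect the set of all limits. This is why the comparison of individual discrete and continuous paths can be dropped.

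The constants in Theorem~\ref{thm:det} do not depend on the sample, so the theorem also covers finitely many iterations. Under (C)$_6$ and $C\tau^2\le\epsilon$, with high probability the $\ell$th iterates of the points of $\partial\wh S_{\epsilon,\tau}$ form a set within Hausdorff distance $C(r_n+\tau^2+e^{-ca\ell})$ of $\Ridge(f)$. Like those of \citet{QP}, these results are local: they say nothing about starting points far from the ridge.

\appendix
\section{Proofs}\label{sec:proofs}

The constant $C$ may change from line to line.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:ridge}.}
By (A2)$_f$, $\eta$ and $\lambda_{k+1}^f$ have no common zero in $Q$. Hence
\begin{equation}\label{eq:M}
M=\{x\in Q:\ \max(-\eta(x),\lambda_{k+1}^f(x))\le0\},
\end{equation}
which is compact. Fix a point of $M$ and let $J=\nabla\xi^f$ there. Since $\xi^f$ vanishes at this point, differentiating $\xi^f=\Pi^f\xi^f$ and $\eta=-\frac12\|\xi^f\|^2$ gives
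\[
J=\Pi^fJ,\qquad \nabla\eta=0,\qquad \nabla^2\eta=-J^\top J.
\]
As $J$ has rank $d-k$, we obtain (a), and also $E^f=\operatorname{range}J$ and $E^\eta=\operatorname{range}J^\top$. Thus $\Pi^\eta J^\top=J^\top$ is injective on $E^f$, which is (b). If $m=6$, then $\nabla\eta=0$ gives $\nabla\xi^\eta=\Pi^\eta\nabla^2\eta=-J^\top J$. Since $J$ is injective on $E^\eta$, (c) follows. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:paths}.}
A path confined to the compact set $S$ exists for all times. Integrate the bound in (H1) if $a=0$. If $a>0$, sum it, using $a/(1-e^{-ca})\le a+c^{-1}$. In both cases the length of the path after time $t$ is at most the right side of \eqref{eq:tail}. So the limit exists and satisfies \eqref{eq:tail}, and it lies in $Z$ by (H1).

Let $\Lambda\subset Z$ be the set of limits of paths from $\partial S$. This set is closed. Indeed, any sequence of paths from $\partial S$ has a subsequence converging to such a path, uniformly on bounded time intervals. This follows from the continuity of $T$ if $a>0$, and from the Arzel\`a--Ascoli theorem and the integral form of the differential equation if $a=0$. The limits of the paths then converge as well, because \eqref{eq:tail} is uniform over paths.

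Fix $p\in Z$. If $p\in\partial S$, the constant path shows that $p\in\Lambda$. Otherwise, by (H2), there are points $z\in S\setminus Z$ arbitrarily close to $p$. As $\Lambda$ is closed, it suffices to show that $d(z,\Lambda)\to0$ as such $z$ tend to $p$.

\emph{Case $a>0$.} Since $d(z,Z)>0$, \eqref{eq:tail} gives $z\notin T^\ell(S)$ for all large $\ell$. For such $\ell$, let $x_\ell$ minimize $\|T^\ell(x)-z\|$ over $x\in S$. If $x_\ell$ were interior to $S$, then by (H3) the set $T^\ell(S)$ would contain a ball around $T^\ell(x_\ell)$, and hence a point closer to $z$. So $x_\ell\in\partial S$, and $d(T^\ell(x_\ell),\Lambda)\to0$ by \eqref{eq:tail}. Since $T^\ell(p)=p$, minimality gives $\|T^\ell(x_\ell)-z\|\le\|p-z\|$. Therefore $d(z,\Lambda)\le\|p-z\|$.

\emph{Case $a=0$.} Follow a solution backwards from $z$. If it remains in $S$ for a time $t$, then (H1) gives $0<\|v(z)\|\le Ae^{-ct}\max_S\|v\|$. This fails for large $t$, so the solution meets $\partial S$. Thus $z$ lies on a path from $\partial S$. Applying \eqref{eq:tail} to the part of this path that starts at $z$ gives $d(z,\Lambda)\le Ac^{-1}\|v(z)\|$, which tends to $0$ as $z\to p$. \hfill$\blacksquare$

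\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:stable}.}
The ordered eigenvalues of a symmetric matrix are continuous. On the open set where $\lambda_k>\lambda_{k+1}$, the projection onto the trailing eigenspace is a smooth function of the matrix, being a contour integral of the resolvent \citep[Chapter~II]{K}. Consequently,
\begin{equation}\label{eq:F}
\xi^\phi=F(\nabla\phi,\nabla^2\phi)
\end{equation}
for a fixed smooth map $F$, which is Lipschitz on compact subsets of its domain. Hence $u\to\xi^f$ and $\wt\eta\to\eta$ in $C^{m-2}(Q')$ as $\Delta_m\to0$. Smoothing commutes with differentiation, and the derivatives of $\eta$ up to order $m-2$ are uniformly continuous on $Q'$. So $g\to\eta$ in $C^{m-2}(Q)$ as $\Delta_m,\tau\to0$.

By Lemma~\ref{lem:ridge}(a) and the compactness of $M$, (a) now holds on a fixed compact neighborhood of $M$, for some $c_0>0$ and all small $\Delta_m,\tau$. On this neighborhood $\Pi^g\to\Pi^\eta$ and $v\to\xi^\eta$ in $C^{m-4}$. These convergences give the uniform bounds.

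Suppose that, for infinitely many $j$, (b) fails with $r=c_0=1/j$ and some $\Delta_m\le1/j$. Along a subsequence, the offending points converge to some $x\in M$, and the offending unit vectors converge to a unit vector $y$. Since the projections and Jacobians converge uniformly, $y\in E^f(x)$ and $\Pi^\eta(\nabla\xi^f)^\top y=0$ at $x$. This contradicts Lemma~\ref{lem:ridge}(b). In the same way, failure of (c) with $\Delta_m,\tau\le1/j$ produces a unit vector $y\in E^\eta(x)$ with $y^\top(\nabla\xi^\eta)y\ge0$, contradicting Lemma~\ref{lem:ridge}(c). \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:det}.}
Take $U=M^r$ from Lemma~\ref{lem:stable}; the labels (a)--(c) refer to that lemma. Let $\Delta_m,\epsilon,\tau,a$ be small.

By \eqref{eq:M}, $\max(-\eta,\lambda_{k+1}^f)$ has a positive minimum on $Q\setminus M^{r/2}$. The function $\max(-g,\lambda_{k+1}^{\wt f})$ is uniformly close to it, and is at most $\epsilon$ on $S$. Hence $S\subset M^{r/2}$, and (a) gives
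\begin{equation}\label{eq:S}
S=\{x\in U:g(x)\ge-\epsilon\}\subset M^{r/2},\qquad R=\{x\in S:v(x)=0\}.
\end{equation}
In particular, $S$ is compact. The case $\epsilon=\tau=0$ shows that $\Ridge(\wt f)\subset M^{r/2}$.

\smallskip
\emph{Part (i).} We have $\xi^{\wt\eta}=-\Pi^{\wt\eta}(\nabla u)^\top u$ and $u\in E^{\wt f}$. So (b) yields
\begin{equation}\label{eq:comp}
c_0\|u\|\le\|\xi^{\wt\eta}\|\le C\|u\|\quad\text{on }U.
\end{equation}
For $\tau=0$ it follows that $R=\{x\in S:u(x)=0\}=\Ridge(\wt f)$. On this set, differentiating $u=\Pi^{\wt f}u$ gives $\nabla u=\Pi^{\wt f}\nabla u$, so $\nabla u$ has rank at most $d-k$. By (b) its rank is at least $d-k$. This proves (A3)$_{\wt f}$.

The strict inequalities $\lambda_k^f-\lambda_{k+1}^f>\beta$ and $|\eta|+|\lambda_{k+1}^f|>0$ on $Q$ persist for $\wt f$. By the second, $|\lambda_{k+1}^{\wt f}|$ is bounded away from zero near the compact set $\{x\in Q:\wt\eta(x)=0\}$. Also $\Ridge(\wt f)^{r/2}\subset U\subset Q$. This proves (A2)$_{\wt f}$.

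\smallskip
\emph{Part (ii).} We check the hypotheses of Lemma~\ref{lem:paths}, in which $Z=R$ by \eqref{eq:S}.

Since $\nabla g^\top v=\|v\|^2$, the function $g$ is nondecreasing along $0$-paths. For $x\in S$ and small $a>0$, the segment from $x$ to $T(x)=x+av(x)$ lies in $U$, and Taylor's formula gives
\[
g(T(x))\ge g(x)+(a-Ca^2)\|v(x)\|^2\ge g(x).
\]
By \eqref{eq:S}, paths from $S$ therefore stay in $S$.

If $m=4$, then $a=\tau=0$ and $\|u\|^2=-2g$. Along a path, \eqref{eq:comp} gives
\[
\frac{d}{dt}\|u\|^2=-2\|v\|^2\le-2c_0^2\|u\|^2,
\]
and a second use of \eqref{eq:comp} gives (H1). If $m=6$, apply (c) with $y=v(x)\in E^g(x)$. For $a=0$ this gives $\frac{d}{dt}\|v\|^2=2v^\top(\nabla v)v\le-2c_0\|v\|^2$. For small $a>0$ we have $v(T(x))=v(x)+a\nabla v(x)v(x)+O(a^2\|v(x)\|^2)$, and so
\[
\|v(T(x))\|^2\le(1-2c_0a+Ca^2)\|v(x)\|^2\le e^{-c_0a}\|v(x)\|^2.
\]
Thus (H1) holds in every case, with uniform constants.

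Suppose $v$ vanished on a ball in $U$. If $m=6$, then $\nabla v=0$ there, contrary to (c). If $m=4$, then $u=0$ there by \eqref{eq:comp}, so $\nabla u=0$, contrary to (b). This proves (H2). Finally, if $a>0$ is small, then $\nabla T=I+a\nabla v$ is invertible on $U$, and (H3) follows from the inverse function theorem.

\smallskip
\emph{Part (iii).} Let $\kappa_1$ be a threshold for which everything above holds. Part (ii) at $t=0$ gives
\begin{equation}\label{eq:err}
d(x,R)\le C\|v(x)\|\quad\text{for }x\in S.
\end{equation}
Taking $\tau=0$ and $\epsilon=\kappa_1$, and using \eqref{eq:S} and \eqref{eq:comp}, we obtain
\begin{equation}\label{eq:err0}
d(x,\Ridge(\wt f))\le C\|\xi^{\wt\eta}(x)\|\le C\|\xi^{\wt f}(x)\|
\quad\text{for }x\in U\text{ with }\wt\eta(x)\ge-\kappa_1.
\end{equation}
This holds in particular for the unperturbed function $f$. By \eqref{eq:F}, $\|\xi^{\wt f}-\xi^f\|\le C\Delta_2$ on $Q$. Thus $\|\xi^{\wt f}\|\le C\Delta_2$ on $M$, and $\|\xi^f\|\le C\Delta_2$ on $\Ridge(\wt f)$. Both sets lie in $U$. Choose $\kappa\le\kappa_1/2$ so small that these bounds imply $\wt\eta\ge-\kappa_1$ on $M$ and $\eta\ge-\kappa_1$ on $\Ridge(\wt f)$. Now apply \eqref{eq:err0} for $\wt f$ at the points of $M$, and for $f$ at the points of $\Ridge(\wt f)$.

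\smallskip
\emph{Part (iv).} By (i) we may assume $\tau>0$, so $m=6$. Then $\wt\eta$ is uniformly bounded in $C^4(Q')$. Since $L$ has mean zero and bounded support, a second order Taylor expansion under the integral in \eqref{eq:eta} gives $\|g-\wt\eta\|_{C^2(Q)}\le C_1\tau^2$. By (a) and \eqref{eq:F}, it follows that $\|v-\xi^{\wt\eta}\|\le C\tau^2$ on $U$.

Let $C_1\tau^2\le\epsilon$. If $x\in\Ridge(\wt f)$, then $g(x)\ge-\epsilon$ and $\|v(x)\|\le C\tau^2$, so $d(x,R)\le C\tau^2$ by \eqref{eq:err}. If $x\in R$, then $\wt\eta(x)\ge-2\epsilon\ge-\kappa_1$ and $\|\xi^{\wt\eta}(x)\|\le C\tau^2$, so $d(x,\Ridge(\wt f))\le C\tau^2$ by \eqref{eq:err0}. Taking the final constant $C$ at least $C_1$ completes the proof. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorems~\ref{thm:rate}, \ref{thm:cont} and \ref{thm:disc}.}
It remains to recall the usual uniform rates for $\wt f=\wh f$. We use Talagrand's inequality for VC classes \citep[see][Theorem~2.1]{GG} in the following form. Let $\mathcal F$ be a countable, uniformly bounded VC class with $\sup_{\phi\in\mathcal F}\mathbb E\phi(X_1)^2\le\sigma^2$, where $0<\sigma\le1/2$. For each $s\ge\log(1/\sigma)$, with probability at least $1-e^{-s}$,
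\[
\sup_{\phi\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\phi(X_i)-\mathbb E\phi(X_1)\Big|
\le C\Big(\sigma\sqrt{\frac sn}+\frac sn\Big),
\]
where $C$ depends only on the uniform bound and the VC index.

For $|\alpha|\le m$, apply this to the functions $\partial^\alpha K((\cdot-x)/h)$ with rational $x\in Q'$. Their second moments are at most $h^d\sup f\int(\partial^\alpha K)^2$. Since $nh^d/\log n\to\infty$, for large $n$ we may take $\sigma^2=Ch^d$ and $s=(B+1)\log n$. By continuity in $x$ and a union bound, with probability at least $1-n^{-B}$,
\[
\sup_{Q'}|\partial^\alpha\wh f-\mathbb E\partial^\alpha\wh f|\le C\Big(\frac{\log n}{nh^{d+2|\alpha|}}\Big)^{1/2}
\quad\text{for all }|\alpha|\le m.
\]
The mean $\mathbb E\partial^\alpha\wh f(x)=\int K(y)\,\partial^\alpha f(x+hy)\,dy$ converges to $\partial^\alpha f(x)$ uniformly on $Q'$, because $\partial^\alpha f$ is bounded and continuous. For $|\alpha|\le2$ the error is $O(h^2)$, by Taylor's formula and the symmetry and finite second moment of $K$. On the event above, therefore,
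\[
\Delta_m=o(1)\qquad\text{and}\qquad\Delta_2\le Cr_n,
\]
with nonrandom bounds. For large $n$ this gives $\wh f>0$ on $Q'$, and the rest of (A1)$_{\wh f,m}$ follows from (K)$_m$.

Now apply Theorem~\ref{thm:det} to $\wt f=\wh f$. Part (iii) gives Theorem~\ref{thm:rate}. Parts (i) and (ii) complete Theorem~\ref{thm:cont}(i) and give all the convergence statements and set identities in Theorems~\ref{thm:cont} and \ref{thm:disc}. Part (iv) gives the bounds $C\tau^2$, and the second bound in \eqref{eq:alg2} follows by the triangle inequality. \hfill$\blacksquare$

\end{document}
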